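# Matching the Best Convex Combination of Compressed Sensing Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The CCCSA framework of Bapat and Chakraborty fuses $L$ estimates of a $K$-sparse signal by solving a least squares problem on the $2K$ largest entries of a random convex combination. This paper asks how many such problems must be solved to match the error of the *best* convex combination within a constant factor. We work in the worst case over the estimates, with supports chosen from the estimates alone. For fixed $L\ge5$ and any fixed factor of at least 102, the optimal number of draws of the combining coefficients lies between constant multiples of $K^{L/2-2}$ and $K^{L/2}$. If arbitrary supports of size $M\ge 2K$ are allowed, the optimal number for any factor of at least 8 is $(1+L/M)^{\Theta(K)}$. For $M=2K$ it is at most $8e^{3L}$, whatever the sparsity level. The resulting recovery guarantee needs only $\delta_{3K}<1$, and no individual estimate has to be accurate. The main tool is a one-sided matrix sampling inequality for arbitrary vectors, with no logarithmic factor and a sharp constant.**

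***Index Terms*—Data fusion, Compressed sensing, Convex combination, Oracle inequality, Matrix sampling.**

## I. Introduction

Compressed sensing seeks a $K$-sparse vector $\mathbf x\in\mathbb R^N$ from measurements $\mathbf y=\mathbf A\mathbf x+\mathbf e$. Fusion methods run $L$ recovery algorithms and merge their $K$-sparse estimates $\mathbf s_1,\dots,\mathbf s_L$. FACS and its successors [2]–[4] solve least squares (LS) problems on unions of the estimated supports. When all $L$ supports are merged, the analysis uses the restricted isometry property (RIP) of order $(L+1)K$.

Bapat and Chakraborty [1] avoid this dependence on $L$. Their Convex Combination of Compressed Sensing Algorithms (CCCSA) draws random convex coefficients $c_i$, solves one LS problem on the $2K$ largest entries of $\sum_i c_i\mathbf s_i$, and prunes the solution. RIP of order $3K$ then suffices. Their convergence rate is governed by the worst participant.

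The attraction of a convex combination, however, is that it can be accurate when every participant is not. The natural benchmark is

$$\varepsilon(\mathbf x)=\min_{c_i\ge0,\ \sum_i c_i=1}\Big\|\mathbf x-\sum_{i=1}^L c_i\mathbf s_i\Big\|_2. \tag{1}$$

Statistical aggregation [5] competes with the best convex combination in prediction error. Under RIP of order $3K$ this does not control (1): the combination with the smallest residual can vanish on the whole true support (Remark 4.2). One can instead draw the coefficients several times, solve each LS problem, and keep the best fit. How many draws are needed, and from which distribution?

Trying every ordering of magnitudes that a combination can induce takes $O_L(K^{2L-2})$ draws. If other supports are allowed, the closest result we know is the halfspace container lemma of Braverman, Kol, Moran and Saxena [6]. Applied to the rows of the matrix of estimates, it gives (ties aside) $L^{O(L)}$ supports of size $2K$.

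**Main Contributions :** We count the LS problems needed for an error of order $\varepsilon(\mathbf x)$, when the supports are chosen from the estimates alone, as in [1]–[2]. The counts are worst-case over the estimates and are defined in Section II.

1. For supports of the CCCSA form, fixed $L\ge5$ and a fixed approximation factor $C\ge102$, the optimal count satisfies
$$K^{L/2-2}\lesssim J_{\rm conv}\lesssim K^{L/2}.$$
In particular, no distribution of the coefficients gives a count independent of $K$.
2. For arbitrary supports of size $M\ge2K$ and $C\ge8$,
$$\tfrac14(1+L/M)^{K/6}\le J_M\le 8(1+6L/M)^K.$$
For $M=2K$ and $L\le K$ this is $2^{\Theta(L)}$.
3. If $\delta_{3K}<1$, the resulting iteration converges linearly, with high probability and up to an additive term, whenever *some convex combination* contracts strongly enough at each step.

Both upper bounds rest on Lemma 4.2. It shows that a sample of rate $q$ from arbitrary vectors in $\mathbb R^L$ spectrally dominates the whole family once a total weight $O(L/q)$ has been removed. Cohen et al. [7] obtain such domination by reweighting $O(L\log L/q)$ rows and applying a matrix Chernoff bound. Their approximation is two-sided. Ours is one-sided and lets the weights depend on the sample, which removes the logarithm and gives the best constant.

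Several ideas are borrowed. The exchange argument in Lemma 4.2 follows [7], and the lemma is a spectral analogue of the sampling lemma of Karger, Klein and Tarjan [8]. Sampling coordinates in the hope of avoiding the support goes back to Prange [9]. We also use cuttings [10] and bases of maximal volume [11].

## II. Notations

Let $\mathbf P=[\mathbf s_1\cdots\mathbf s_L]$ have rows $\mathbf p_j^T$, and let $\mathcal C$ be the simplex of convex coefficients. The operator $H_k$ keeps $k$ entries of largest magnitude, with ties broken by any fixed rule. For an index set $U$, its complement is $\overline U$, and $\mathbf z_U$ agrees with $\mathbf z$ on $U$ and vanishes elsewhere. All norms are Euclidean, and $\preceq$ is the positive semidefinite order.

For $C\ge 1$, a set $U$ is *$C$-good* for $\mathbf x$ if $\|\mathbf x_{\overline U}\|\le C\varepsilon(\mathbf x)$.

We write $J_M=J_M(K,L,C)$ for the least $J$ with the following property. For every $N$ and all $K$-sparse $\mathbf s_1,\dots,\mathbf s_L\in\mathbb R^N$, there is a random list of $J$ sets of size at most $M$, whose law depends only on the estimates, such that

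$$\Pr(\text{the list contains a $C$-good set for }\mathbf x)\ge\tfrac12\quad\text{for each $K$-sparse }\mathbf x.$$

The number $J_{\rm conv}=J_{\rm conv}(K,L,C)$ is defined in the same way, with every set required to have the form $\operatorname{supp}H_{2K}(\mathbf P\mathbf c)$, $\mathbf c\in\mathcal C$.

## III. Proposed Algorithms

An iteration has three stages. First, a list of supports is generated from the current estimates. Second, the pursuit problem

$$\min\{\|\mathbf y-\mathbf A\mathbf z\|:\ \operatorname{supp}(\mathbf z)\subseteq U\} \tag{2}$$

is solved for each listed $U$. Third, the solution $\mathbf z$ with the smallest residual is pruned to $\mathbf x^{n+1}=H_K(\mathbf z)$ and returned to the participants.

Table 1 generates one support. It uses an $L\times L$ concave program in which only the at most $LK$ nonzero rows of $\mathbf P$ matter. The regularization parameter $\eta>0$ may be arbitrarily small.

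**Table 1: A candidate support**

> **Input:** $\mathbf P$, size $M$, parameters $b>1$, $D>0$, $\eta>0$.
>
> - Put $q=L/(L+D)$, $\kappa=b/q$ and $\lambda=\kappa-1$.
> - Include each index $j$ in $R$ independently with probability $q$.
> - Let $\mathbf X_R$ maximize, over $\mathbf X\succ0$,
> $$\kappa\log\det\mathbf X+\sum_{j\notin R}\log(1+\mathbf p_j^T\mathbf X\mathbf p_j)-\lambda\sum_{j\in R}\mathbf p_j^T\mathbf X\mathbf p_j-\eta\operatorname{tr}\mathbf X. \tag{3}$$
> - Put $w_j=1$ for $j\in R$, and $w_j=(1+\mathbf p_j^T\mathbf X_R\mathbf p_j)^{-1}$ otherwise.
>
> **Output:** the set $U$ of the $M$ indices with smallest $w_j$ (all indices if $N\le M$).

The function (3) is strictly concave and tends to $-\infty$ at infinity and at the boundary of the cone. Hence $\mathbf X_R$ exists and is unique.

Table 2 converts such a support into combining coefficients, so that the pursuit steps keep the form they have in CCCSA.

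**Table 2: A list of combining coefficients**

> **Input:** $\mathbf P$, $K\ge2$, $\eta>0$.
>
> - Obtain $U$ from Table 1 with $M=\lfloor3K/2\rfloor$, $b=9$, $D=K/15$.
> - Put $t=2/\sqrt K$, $\nu(\mathbf c)^2=\|(\mathbf P\mathbf c)_{\overline U}\|^2+\eta\|\mathbf c\|^2$ and $B=\{\mathbf c\ge\mathbf 0:\nu(\mathbf c)\le1\}$.
> - For $j\in U$ with $\mathbf p_j\neq\mathbf 0$, choose $t_j\in(2t,3t]$ so that the hyperplanes $\mathbf p_j^T\mathbf c=\pm t_j$ are all distinct. Apply Lemma 4.1 to them with $r=48L^2\sqrt K$.
> - For each cell $\Delta$ such that $Q=\Delta\cap B$ contains a nonzero vector, choose a basis $\mathbf g_1,\dots,\mathbf g_d\in Q$ of $\operatorname{span}Q$ of maximal volume. Put $\mathbf c=\frac1d\sum_i\xi_i\mathbf g_i$, with $\xi_i$ independent and uniform on $[\frac12,1]$.
>
> **Output:** these vectors $\mathbf c$, each divided by the sum of its entries.

## IV. Convergence Analysis

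We begin with a standard definition and a known geometric fact.

**Definition 4.1** [12]. *The constant $\delta_k$ is the least $\delta$ such that $(1-\delta)\|\mathbf z\|^2\le\|\mathbf A\mathbf z\|^2\le(1+\delta)\|\mathbf z\|^2$ for all $k$-sparse $\mathbf z$.*

**Lemma 4.1** [10]. *Given $n$ hyperplanes in $\mathbb R^L$ and $r\ge1$, the space can be covered by $O_L(r^L)$ closed convex cells with nonempty interiors, such that each interior meets at most $n/r$ of the hyperplanes.*

For $r>n$, the cells of the arrangement itself suffice. The next lemma is the main tool.

**Lemma 4.2.** *Let $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^L$ be arbitrary, and let $0<q<1$, $b>1$, $\eta>0$. For every $R$, the weights $w_j\in(0,1]$ of Table 1 satisfy*

$$\sum_{j=1}^N w_j\mathbf p_j\mathbf p_j^T\preceq\frac bq\sum_{j\in R}\mathbf p_j\mathbf p_j^T+\eta\mathbf I. \tag{4}$$

*Let $S$ be a fixed index set. If $R$ contains no index of $S$, and each other index independently with probability $q$, then $Z=\sum_j(1-w_j)$ satisfies*

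$$\mathbb EZ\le\frac b{b-1}\Big(\frac{1-q}{q}L+|S|\Big). \tag{5}$$

*Proof.* Write $\ell_j(R)=\mathbf p_j^T\mathbf X_R\mathbf p_j$. Stationarity in (3) reads

$$\kappa\mathbf X_R^{-1}+\sum_{j\notin R}w_j\mathbf p_j\mathbf p_j^T=\lambda\sum_{j\in R}\mathbf p_j\mathbf p_j^T+\eta\mathbf I. \tag{6}$$

Adding $\sum_{j\in R}\mathbf p_j\mathbf p_j^T$ to both sides and dropping $\kappa\mathbf X_R^{-1}$ gives (4). Next multiply (6) by $\mathbf X_R$ and take traces. Since $w_j\ell_j=1-w_j$ for $j\notin R$, we get

$$\lambda\sum_{j\in R}\ell_j(R)\le\kappa L+Z. \tag{7}$$

We claim that

$$\ell_j(R\cup\{j\})\ge1-w_j(R)\qquad\text{for }j\notin R. \tag{8}$$

Put $\mathbf X=\mathbf X_R$, $\mathbf X'=\mathbf X_{R\cup\{j\}}$, $\ell=\ell_j(R)$ and $\ell'=\ell_j(R\cup\{j\})$. The claim is $\ell'\ge\ell/(1+\ell)$, so we may assume $0<\ell'<\ell$. Let $f$ be the sum of all terms of (3) except the log-determinant and the term of index $j$. Subtracting the two stationarity equations gives

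$$\kappa(\mathbf X'^{-1}-\mathbf X^{-1})+\nabla f(\mathbf X')-\nabla f(\mathbf X)=(\lambda+w_j(R))\,\mathbf p_j\mathbf p_j^T.$$

Take the trace inner product with $\mathbf X-\mathbf X'$. The contribution of $f$ is nonnegative because $f$ is concave, and $\lambda+w_j(R)\le\kappa$. Hence

$$\sum_{i=1}^L(\mu_i+\mu_i^{-1}-2)\le\ell-\ell',$$

where $\mu_i>0$ are the eigenvalues of $\mathbf X'^{-1}\mathbf X$. Each summand is nonnegative, and the largest $\mu_i$ is at least $\ell/\ell'>1$. The left side is therefore at least $(\ell-\ell')^2/(\ell\ell')$. Thus $1/\ell'-1/\ell\le1$, which proves (8).

For $j\notin S$, condition on $R\setminus\{j\}$. By (8), and because $w_j=1$ when $j\in R$,

$$\mathbb E[\mathbf 1_{j\in R}\,\ell_j(R)]\ge q\,\mathbb E[1-w_j(R\setminus\{j\})]=\frac q{1-q}\,\mathbb E[1-w_j(R)].$$

The indices of $S$ contribute at most $|S|$ to $Z$. Summing over $j\notin S$ and using (7) with $\lambda q=b-q$ yields

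$$(b-q)(\mathbb EZ-|S|)\le(1-q)(\kappa L+\mathbb EZ).$$

Hence $(b-1)\mathbb EZ\le(1-q)bL/q+(b-q)|S|$, and (5) follows. ∎

**Lemma 4.3.** *In proving an upper bound on $J_M$ or $J_{\rm conv}$, it suffices to construct, for every $\eta>0$, a list that succeeds with $\varepsilon(\mathbf x)$ replaced by $\sqrt{\varepsilon(\mathbf x)^2+\eta}$.*

*Proof.* For fixed estimates, there are finitely many admissible lists of a given length. Their laws therefore converge along some sequence $\eta\to0$. For fixed $\mathbf x$, the quantity $\|\mathbf x_{\overline U}\|$ takes finitely many values, so the relaxed condition coincides with $C$-goodness once $\eta$ is small. The limiting law succeeds with probability at least $1/2$. ∎

In the rest of this section, $\mathbf x$ is a fixed $K$-sparse vector with support $S$. We write $\varepsilon=\varepsilon(\mathbf x)$, let $\mathbf c^*$ attain (1), and put $\mathbf v=\mathbf P\mathbf c^*$.

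**Theorem 4.1.** *Suppose $\frac{b(K+D)}{(b-1)M}\le\theta<1$, and put $\Lambda=2b/(1-\theta)$. With probability at least $\frac{1-\theta}2(1+L/D)^{-K}$, the output of Table 1 satisfies*

$$\|\mathbf v_{\overline U}\|^2\le\Lambda(\varepsilon^2+\eta),\qquad\|\mathbf x_{\overline U}\|^2\le(1+\Lambda)(\varepsilon^2+\eta). \tag{9}$$

*Proof.* The event $R\cap S=\emptyset$ has probability at least $(1-q)^K=(1+L/D)^{-K}$. Condition on it. Since $L(1-q)/q=D$, (5) gives $\mathbb EZ\le\theta M$.

Put $\sigma=\|\mathbf v_{\overline S}\|$, $Y=\kappa\|\mathbf v_R\|^2+\eta$ and $T=\Lambda(\sigma^2+\eta)$. Then $\mathbb EY=b\sigma^2+\eta$, so

$$\mathbb E[Z/M+Y/T]\le(1+\theta)/2.$$

By Markov's inequality, $Z/M+Y/T<1$ with probability at least $(1-\theta)/2$.

On this event, every $j\notin U$ has $w_j\ge1-Z/M>Y/T$. Evaluating (4) at $\mathbf c^*$, whose norm is at most 1, gives $\sum_jw_jv_j^2\le Y$. Hence $\|\mathbf v_{\overline U}\|^2\le T$, and the first bound follows from $\sigma\le\varepsilon$. Finally,

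$$\|\mathbf x_{\overline U}\|\le\|(\mathbf x-\mathbf v)_S\|+\sqrt T.$$

Since $\varepsilon^2=\|(\mathbf x-\mathbf v)_S\|^2+\sigma^2$, the Cauchy–Schwarz inequality gives the second bound. ∎

**Corollary 4.1.** *If $M\ge2K$ and $C\ge8$, then $J_M\le8(1+6L/M)^K$. In particular, $J_{2K}\le8e^{3L}$.*

*Proof.* Take $D=M/6$, $b=6$ and $\theta=4/5$. Then $1+\Lambda=61<8^2$, and one run succeeds with probability at least $p=\frac1{10}(1+6L/M)^{-K}$. Make $\lceil(\ln2)/p\rceil$ independent runs and apply Lemma 4.3. ∎

**Theorem 4.2.** *If $K\ge2$ and $C\ge102$, then $J_{\rm conv}=O_L(K^{L/2})$.*

*Proof.* One run of Table 2 produces $O_L(K^{L/2})$ coefficient vectors. Since $\lfloor3K/2\rfloor\ge4K/3$, Theorem 4.1 applies with $\theta=9/10$ and $\Lambda=180$. With probability at least $e^{-15L}/20$, therefore,

$$\nu(\mathbf c^*)^2\le181(\varepsilon^2+\eta). \tag{10}$$

Fix $U$ satisfying (10). Put $\mathbf a=\mathbf c^*/\nu(\mathbf c^*)\in B$ and $\mathbf u=\mathbf P\mathbf a$. Let $\Delta$ be a cell containing $\mathbf a$, let $\mathbf c$ be its random vector before normalization, and put $W=\operatorname{supp}H_{2K}(\mathbf P\mathbf c)$.

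The vector $\mathbf c$ is a point of $Q$ multiplied by a scalar in $[\frac12,1]$, so $\mathbf c\in B$. At most $t^{-2}=K/4$ entries of $\mathbf P\mathbf c$ outside $U$ can thus exceed $t$ in magnitude. Since $|U|+K/4<2K$,

$$|\mathbf p_j^T\mathbf c|>t\ \Longrightarrow\ j\in W. \tag{11}$$

Call $j\in U$ *crossing* if one of its hyperplanes meets the interior of $\Delta$. There are at most $3K/r=\sqrt K/(16L^2)$ crossing indices.

Suppose $j\in U$ is not crossing. If $|\mathbf p_j^T\mathbf z|\ge t_j$ throughout $\Delta$, then $|\mathbf p_j^T\mathbf c|\ge t_j/2>t$ and $j\in W$. Otherwise $|\mathbf p_j^T\mathbf z|\le3t$ throughout $\Delta$, so $|u_j|\le3t$. The non-crossing indices of $U\setminus W$ therefore contribute at most $9t^2|U|\le54$ to $\|\mathbf u_{\overline W}\|^2$.

Now suppose $j$ is crossing and $u_j\ne0$. By Cramer's rule and maximality of the volume, the coordinates of $\mathbf a$ in the basis $(\mathbf g_i)$ have magnitude at most 1. Hence $|\mathbf p_j^T\mathbf g_i|\ge|u_j|/L$ for some $i$. Given all the variables other than $\xi_i$, the number $\mathbf p_j^T\mathbf c$ is uniform on an interval of length at least $|u_j|/(2L^2)$. By (11),

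$$\Pr(j\notin W)\le4L^2t/|u_j|.$$

Let $G$ be the sum of $u_j^2$ over the crossing indices outside $W$. Since $\min(1,u_j^2)\le|u_j|$,

$$\mathbb E\min(1,G)\le4L^2t\cdot\frac{\sqrt K}{16L^2}=\frac12.$$

So $G<1$ with probability at least $1/2$. As $\|\mathbf u_{\overline U}\|\le1$, we then have $\|\mathbf u_{\overline W}\|^2\le56$. By (10),

$$\|\mathbf x_{\overline W}\|\le\varepsilon+\nu(\mathbf c^*)\|\mathbf u_{\overline W}\|\le102\sqrt{\varepsilon^2+\eta}.$$

One run thus succeeds with probability at least $e^{-15L}/40$. Make $\lceil40e^{15L}\rceil$ independent runs and apply Lemma 4.3. ∎

A good support in the list yields a good estimate, even though we do not know which support it is.

**Theorem 4.3.** *Let $\delta=\delta_{M+K}<1$ and $\varrho=\sqrt{(1+\delta)/(1-\delta)}$. Suppose all listed sets have size at most $M$, and one of them satisfies $\|\mathbf x_{\overline U}\|\le E$. Then*

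$$\|\mathbf x^{n+1}-\mathbf x\|\le2\varrho E+\frac{4\|\mathbf e\|}{\sqrt{1-\delta}}.$$

*Proof.* The selected solution $\mathbf z$ satisfies

$$\|\mathbf y-\mathbf A\mathbf z\|\le\|\mathbf y-\mathbf A\mathbf x_U\|\le\sqrt{1+\delta}\,E+\|\mathbf e\|.$$

Since $\mathbf z-\mathbf x$ is $(M+K)$-sparse, $\sqrt{1-\delta}\,\|\mathbf z-\mathbf x\|\le\|\mathbf y-\mathbf A\mathbf z\|+\|\mathbf e\|$. Finally, $\|H_K(\mathbf z)-\mathbf z\|\le\|\mathbf x-\mathbf z\|$, so pruning at most doubles the error. ∎

**Corollary 4.2.** *Let $\delta=\delta_{3K}<1$ and $0<\zeta<1$. At each iteration, use $\lceil10e^{3L}\ln(1/\zeta)\rceil$ fresh runs of Table 1 with $M=2K$, $D=K/3$, $b=6$. Suppose that the estimates computed from every iterate $\mathbf x^k$ satisfy*

$$\varepsilon(\mathbf x)\le\alpha\|\mathbf x^k-\mathbf x\|+\beta\|\mathbf e\|,$$

*and that $\tau=16\varrho\alpha<1$. Then, with probability at least $1-n\zeta$,*

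$$\|\mathbf x^n-\mathbf x\|\le\tau^n\|\mathbf x^0-\mathbf x\|+\frac{16\varrho(\beta\|\mathbf e\|+\sqrt\eta)+4\|\mathbf e\|/\sqrt{1-\delta}}{1-\tau}.$$

*Proof.* Given the past, Theorem 4.3 applies with $E=8(\varepsilon+\sqrt\eta)$, except with probability $\zeta$. Take a union bound over the $n$ iterations and sum the geometric series. ∎

**Remark 4.1.** The analysis in [1] has a smaller constant, but requires every participant to contract. Corollary 4.2 allows all of them to be inaccurate, and the good combination may change at every iteration.

**Remark 4.2.** Choosing $\mathbf c$ to minimize $\|\mathbf y-\mathbf A\mathbf P\mathbf c\|$ can fail completely. Let $L\ge4$, split $N=LK$ indices into blocks $B_1,\dots,B_L$ of size $K$, and let $\mathbf A^T\mathbf A=\mathbf I-\mathbf 1\mathbf 1^T/N$. Then $\delta_{3K}\le3/L$. Take $\mathbf e=\mathbf 0$, $\mathbf x=-\mathbf 1_{B_1}$, $\mathbf s_1=(1+\omega)\mathbf x$ with $\omega>0$, and $\mathbf s_i=(L-1)\mathbf 1_{B_i}$ for $i\ge2$.

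The residual vanishes exactly when $\mathbf P\mathbf c=\mathbf x+a\mathbf 1$ for some $a$. The constraint $\sum c_i=1$ becomes $(1-a)/(1+\omega)+a=1$, which forces $a=1$. The unique best-fitting combination is thus zero on the support of $\mathbf x$, although $\varepsilon(\mathbf x)\le\omega\|\mathbf x\|$.

## V. Lower Bounds

The first two bounds use the same averaging principle. Fix the estimates and draw $\mathbf x$ at random. If each admissible set is $C$-good with probability at most $p$, then a list of length $J$ succeeds with probability at most $Jp$, so $J\ge1/(2p)$.

**Theorem 5.1.** *For $L\ge5$, $C\ge1$ and all $K$,*

$$J_{\rm conv}\ge\frac12\left(\frac{\sqrt K}{64\,C\,L^{5/2}}\right)^{L-4}.$$

*Proof.* We may assume $\sqrt K>64CL^{5/2}$. Put $k=\lfloor K/L^2\rfloor-1\ge K/(2L^2)$.

For each pair $i<i'$, create a block of coordinates labelled $j=0,\dots,k$. On this block, $\mathbf s_i$ has entries $k-j$, $\mathbf s_{i'}$ has entries $-j$, and the other estimates vanish. Let $S$ be the union of the blocks, so $|S|\le K$. Give each estimate a further $\lceil2K/3\rceil$ private coordinates, all with value 2. Each estimate has at most $K/L+2K/3+1\le K$ nonzero entries.

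Draw $a_1,\dots,a_L$ independently and uniformly from $[1,2]$, and put $\mathbf x=(\mathbf P\mathbf a)_S/\sum_i a_i$. Comparing with the coefficients $\mathbf a/\sum_ia_i$ gives

$$\varepsilon(\mathbf x)\le\frac{4\sqrt{LK}}{\sum_ia_i}. \tag{12}$$

Fix $\mathbf c\in\mathcal C$ and put $W=\operatorname{supp}H_{2K}(\mathbf P\mathbf c)$. Let $\gamma$ be the third largest coefficient, and let $I$ consist of the $L-3$ participants left after removing three with the largest coefficients.

For $i<i'$ in $I$, the entries of $\mathbf P\mathbf c$ on their block decrease from $c_ik\ge0$ to $-c_{i'}k\le0$ in steps of $c_i+c_{i'}\le2\gamma$. One of these entries has magnitude at most $\gamma$, and its coordinate is not in $W$. Indeed, if $\gamma=0$ the entry is zero, and if $\gamma>0$ at least $2K$ private entries are at least $2\gamma$.

Let $i_0=\max I$. For each of the $L-4$ other indices $i\in I$, choose such a missed label $j_i$ in the block of $(i,i_0)$. These labels depend only on $\mathbf c$. If $W$ is $C$-good, then (12) implies

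$$|a_i(k-j_i)-a_{i_0}j_i|\le\rho:=4C\sqrt{LK}\qquad\text{for all these }i. \tag{13}$$

Note that $8\rho/k\le64CL^{5/2}/\sqrt K<1$. If $k-j_i<k/4$, the left side of (13) exceeds $3k/4-k/2>\rho$, so (13) is impossible. Otherwise, given $a_{i_0}$, it confines $a_i$ to an interval of length at most $8\rho/k$. By independence, $W$ is $C$-good with probability at most $(8\rho/k)^{L-4}$. ∎

**Theorem 5.2.** *For $M\ge2K$ and every finite $C$, we have $J_M\ge\frac14(1+L/M)^{K/6}$.*

*Proof.* Let $1\le k\le\min(K,L)$ and $h=\lfloor K/k\rfloor\ge K/(2k)$. Take the estimates to be indicators of $L$ disjoint blocks of size $h$. Let $\mathbf x$ be the average of a uniformly random set of $k$ of them. Then $\mathbf x$ is $K$-sparse and $\varepsilon(\mathbf x)=0$, so a good set must contain all $k$ blocks. A set of size $M$ contains at most $M/h$ blocks, and is therefore good with probability at most $(M/(hL))^k$. Hence

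$$J_M\ge\tfrac12(hL/M)^k.$$

If $L\ge2M$, take $k=K$. Then $J_M\ge\frac12(L/M)^K\ge\frac12(1+L/M)^{K/2}$.

If $L<2M$, take $k=\lfloor KL/(4M)\rfloor$. For $k\ge1$ we have $hL/M\ge2$, so $J_M\ge2^{k-1}$. This also holds trivially for $k=0$. Thus

$$J_M\ge\tfrac14\,2^{KL/(4M)}\ge\tfrac14e^{KL/(6M)}\ge\tfrac14(1+L/M)^{K/6}.\qquad∎$$

The sampling lemma cannot be improved either.

**Theorem 5.3.** *Fix $b>1$ and $\eta>0$. In (5), with $S=\emptyset$, the factor $b/(b-1)$ cannot be replaced by a smaller constant valid for all $L$, $q$ and $(\mathbf p_j)$, whichever weights in $[0,1]$ satisfying (4) are used.*

*Proof.* Put $\gamma=(1-1/b)^2$ and fix small $q,\xi>0$. Let $L\to\infty$, and take $N=\lceil L/(\gamma q)\rceil$ independent standard Gaussian vectors $\mathbf p_j$.

By the Marchenko–Pastur law [13], the limiting spectrum of $(qN)^{-1}\sum_{j\in R}\mathbf p_j\mathbf p_j^T$ has lower edge $(1-\sqrt\gamma)^2=b^{-2}$. The number $d$ of eigenvalues below $b^{-2}+\xi$ therefore tends to infinity in probability. Let $\boldsymbol\Pi$ project onto their eigenvectors. When $d\ge 1$, taking the trace of (4) against $\boldsymbol\Pi/d$ gives

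$$\sum_jw_j\|\boldsymbol\Pi\mathbf p_j\|^2/d\le bN(b^{-2}+\xi)+\eta.$$

Consequently,

$$\sum_jw_j\le|R|+bN(b^{-2}+\xi)+\eta+\sum_{j\notin R}\big|1-\|\boldsymbol\Pi\mathbf p_j\|^2/d\big|.$$

Given $R$ and the sampled vectors, each term in the last sum has mean at most $\sqrt{2/d}$. Hence $\mathbb EZ\ge N(1-q-1/b-b\xi-o(1))$, and some deterministic choice of the vectors satisfies the same bound. Divide by $L(1-q)/q$, let $L\to\infty$, and then let $q,\xi\to0$. The ratio tends to $(1-1/b)/\gamma=b/(b-1)$. ∎

**Remark 5.1.** Theorems 5.1 and 5.2 treat the estimates as arbitrary $K$-sparse vectors. They allow $\mathbf A$ and $\mathbf y$ to be used for choosing among the listed supports, but not for constructing the list. They are not running-time lower bounds for general recovery algorithms.

## VI. Conclusion

The best convex combination of $L$ sparse estimates can be matched within an absolute constant factor using LS problems of size $2K$ and RIP of order $3K$. For fixed $L\ge5$ and supports chosen from the estimates alone, thresholded convex combinations need between $K^{L/2-2}$ and $K^{L/2}$ draws in the worst case, up to constants. Unrestricted supports reduce this to at most $8e^{3L}$, and for $L\le K$ an exponential dependence on $L$ is necessary. The results are theoretical, and the constants have not been optimized for practical use. The exact exponent of $K$ and the best base of the exponential remain open.

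## References

[1] K. A. Bapat and M. Chakraborty, "Convex combination of compressed sensing algorithms."

[2] S. K. Ambat, S. Chatterjee, and K. V. S. Hari, "Fusion of algorithms for compressed sensing," *IEEE Trans. Signal Processing*, vol. 61, no. 14, pp. 3699–3704, 2013.

[3] S. K. Ambat, S. Chatterjee, and K. V. S. Hari, "A committee machine approach for compressed sensing signal reconstruction," *IEEE Trans. Signal Processing*, vol. 62, no. 7, pp. 1705–1717, 2014.

[4] A. Zaki, S. Chatterjee, and L. K. Rasmussen, "Generalized fusion algorithm for compressive sampling reconstruction and RIP-based analysis," *Signal Processing*, vol. 139, pp. 36–48, 2017.

[5] A. Juditsky and A. Nemirovski, "Functional aggregation for nonparametric regression," *Annals of Statistics*, vol. 28, no. 3, pp. 681–712, 2000.

[6] M. Braverman, G. Kol, S. Moran, and R. R. Saxena, "Convex set disjointness, distributed learning of halfspaces, and LP feasibility," arXiv:1909.03547, 2019.

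[7] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," arXiv:1408.5099, 2014.

[8] D. R. Karger, P. N. Klein, and R. E. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *J. ACM*, vol. 42, no. 2, pp. 321–328, 1995.

[9] E. Prange, "The use of information sets in decoding cyclic codes," *IRE Trans. Information Theory*, vol. 8, no. 5, pp. 5–9, 1962.

[10] B. Chazelle and J. Friedman, "A deterministic view of random sampling and its use in geometry," *Combinatorica*, vol. 10, no. 3, pp. 229–249, 1990.

[11] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Computer and System Sciences*, vol. 74, no. 1, pp. 97–114, 2008.

[12] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[13] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sbornik*, vol. 1, no. 4, pp. 457–483, 1967.
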